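\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\f}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\qi}{\mathbf i}
\newcommand{\qj}{\mathbf j}
\newcommand{\qk}{\mathbf k}
\newcommand{\Dl}{\Delta^{\mathrm{lat}}}
\newcommand{\Dp}{\Delta^{\mathrm{per}}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\covol}{covol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\title{Densest lattice packings of sub-Riemannian balls\\ in Heisenberg groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
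\maketitle

\begin{abstract}
We ask which Heisenberg nil-manifold of a given volume contains the largest embedded sub-Riemannian ball. Equivalently, we look for the densest lattice packing by equal balls of the $(2n+1)$-dimensional Heisenberg group with its standard sub-Riemannian distance.

We solve this problem for $n=1$, for $n=2$, and for all $n\geq104$. The optimal lattices have degree $11$, $74$ and $1$ respectively. For $n=1$ the optimal density is $0.7410\ldots$, and we also find the optimum in every isomorphism class of lattices. For $n=1$ and $n\geq104$ we show that periodic packings can be denser than all lattice packings, by a factor that grows superexponentially in $n$. Finally, we compute the covering radius of the 3D discrete Heisenberg group.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Glutsyuk and Sachkov \cite{GS} studied the quotient $M=H\backslash G$ of the 3D sub-Riemannian Heisenberg group $G$ by the discrete Heisenberg group $H$. Their estimates of the cut time rest on two numbers. The open balls centered at the points of $H$ stay disjoint up to the radius $\widehat t=\frac12$. The closed balls cover $G$ from some radius $\bar t$ on, which they place between approximately $0.91$ and $3.56$. They also recall that $H$ is the first in a series of lattices $D(k)$, $k\geq1$.

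The balls of radius $\frac12$ around $H$ fill only about $5\%$ of $G$. This suggests a question: \emph{which lattice packs sub-Riemannian balls most densely?} One may vary the isomorphism class of the lattice, its shape, and the base point in the quotient. The base point matters, since a nil-manifold is not homogeneous as a metric space. We consider the question in the Heisenberg groups $G_n$ of dimension $2n+1$, with the standard distance.

The paper is organized as follows. Section~\ref{sec:ex} recalls the Euclidean problem. In Sec.~\ref{sec:lat} we describe the lattices of $G_n$ and define their degree, which equals $k$ for $D(k)$. In Sec.~\ref{sec:balls} we turn the packing condition into inequalities on a Euclidean lattice. In Sec.~\ref{sec:3} we find the densest lattice packing of $G=G_1$ in each degree. The best degree is $11$, and the best density is
$$
\frac{\pi^2}{132}\left(1+2\pi\int_0^{2\pi}\frac{\sin x}{x}\,dx\right)\approx0.74101,
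$$
slightly more than the Euclidean value $\pi/\sqrt{18}\approx0.74048$. In degree $1$ the optimum is given by $M$ itself, with another base point. In Sec.~\ref{sec:5} we solve the problem for $G_2$: an optimal lattice has degree $74$ and projects to a scaled root lattice $D_4$. In Sec.~\ref{sec:high} we solve it for all $n\geq104$. We also find there the optimum within all isomorphism classes of lattices except finitely many, all dimensions taken together. In Sec.~\ref{sec:per} we show that for $n=1$ and $n\geq104$ periodic packings beat all lattice packings. In Sec.~\ref{sec:cover} the same description of the ball gives the exact value $\bar t\approx1.466$.

The closest earlier work known to us is by Tashiro. He proved systolic inequalities for sub-Riemannian Heisenberg manifolds \cite[Appendix]{T1} and for quotients of Carnot groups \cite{T2}, and in dimension $3$ he deduced the optimal constant from that of the flat $2$-torus. The comparison of a central loop with a hexagonal base, which produces the number $11$, already arises in that problem, and we claim no novelty for it. However, the systole is the least displacement over \emph{all} base points, while a packing needs large displacement at only \emph{one} point. So a systolic inequality gives no upper bound on the density, and in every degree $k\leq10$ our packings are denser than those given by the systolic optimum. For the Riemannian Nil metric, Szirmai \cite{Sz} found the densest ball packing within a certain family of lattices. Moskowitz \cite{Mo} extended Minkowski's convex body theorem to $2$-step groups, and Wackenhuth \cite{W} obtained linear programming bounds for packings by Cygan--Kor\'anyi balls. We have found no earlier determination of a densest lattice packing by sub-Riemannian balls in a Heisenberg group. From Euclidean geometry of numbers we borrow the theory of perfect forms \cite{KZ,Ma} and the averaging argument of Buser--Sarnak \cite{BS} and Bauer \cite{Ba}.

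\section{Motivating example: Euclidean packings}\label{sec:ex}

The densest lattice packing of $\R^3$ has density $\pi/\sqrt{18}$ (Gauss), and no other packing is denser \cite{Ha}. In every dimension an optimal Euclidean lattice is \emph{perfect}: its quadratic form is determined by its minimum and its set of minimal vectors. In particular, it cannot be deformed among optimal lattices except by similarities. We shall see that both features disappear in the 3D Heisenberg group.

We use two classical results, see \cite{KZ,Ma}. Let $\cO\subset\R^4$ be the ring of Hurwitz quaternions: their coordinates in the basis $1,\qi,\qj,\qk$ lie all in $\Z$ or all in $\Z+\frac12$. It is a lattice of covolume $\frac12$, similar to $D_4$. The form $|x|^2$ is integer on $\cO$ and equals $1$ on the $24$ units.

\begin{proposition}[Lagrange]\label{prop:plane}
A lattice in $\R^2$ of covolume $A$ has a basis with $|v_1|\leq|v_2|$ and $-\frac12|v_1|^2\leq\langle v_1,v_2\rangle\leq0$. In particular, $A\geq\frac{\sqrt3}2|v_1|^2$.
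\end{proposition}

\begin{proposition}[Korkine--Zolotarev]\label{prop:KZ}
Up to equivalence, there are two perfect forms of minimum $1$ on $\Z^4$: the form $|x|^2$ on $\cO$, of determinant $\frac14$, and the form $A_4$, of determinant $\frac5{16}$. A shortest nonzero vector $v$ of a lattice $\Lambda\subset\R^4$ satisfies $|v|^4\leq2\covol\Lambda$, with equality only if $\Lambda$ is similar to $\cO$.
\end{proposition}

\section{Heisenberg groups and their lattices}\label{sec:lat}

Let $\omega$ be the standard symplectic form on the Euclidean space $\R^{2n}$. The Heisenberg group is $G_n=\R^{2n}\times\R$ with the product
$$
(v,z)(v',z')=\left(v+v',\ z+z'+\tfrac12\omega(v,v')\right).
$$
Its Haar measure is the Lebesgue measure $V$. For $n=1$ these are the coordinates $(x,y,z)$ of \cite{GS}, and
\begin{equation}\label{H}
H=\left\{\left(i,j,l+\tfrac{ij}2\right)\mid i,j,l\in\Z\right\}.
\end{equation}

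A \emph{lattice} is a discrete cocompact subgroup $\Gamma\subset G_n$. We recall its structure, see \cite[Sec.~2]{GW}. The projection of $\Gamma$ to $\R^{2n}$ is a lattice $\Lambda$, and $\Gamma$ meets the center in $\{0\}\times c\Z$ for some $c>0$. Taking commutators shows that the form $\Omega=\omega/c$ is integer on $\Lambda$. In a suitable basis its matrix is
$$
\begin{pmatrix}0&D\\-D&0\end{pmatrix},\qquad D=\operatorname{diag}(d_1,\dots,d_n),\qquad d_i>0,\quad d_1\mid d_2\mid\dots\mid d_n.
$$
Two lattices are isomorphic if and only if they have the same \emph{type} $D$. We call $k=\det D$ the \emph{degree} of $\Gamma$. One has
\begin{equation}\label{vol}
\covol\Lambda=kc^n,\qquad \covol\Gamma:=V(\Gamma\backslash G_n)=kc^{n+1}.
\end{equation}

There is a function $\f:\Lambda\to\R/\Z$, which we call the \emph{phase}, such that
$\Gamma=\{(v,z)\mid v\in\Lambda,\ z/c\equiv\f(v)\}$. The group law means that
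\begin{equation}\label{phase}
\f(v+w)=\f(v)+\f(w)+\tfrac12\Omega(v,w)\pmod1.
\end{equation}
Thus $e^{2\pi i\f}$ is a semicharacter in the sense of Appell and Humbert. Conversely, every triple $(\Lambda,c,\f)$ with $\Omega$ integer and $\f$ satisfying \eqref{phase} defines a lattice. The values of $\f$ on a basis $(e_i)$ of $\Lambda$ can be chosen freely: set
$$
\f\Big(\sum m_ie_i\Big)=\sum m_i\f(e_i)+\frac12\sum_{i<j}m_im_j\,\Omega(e_i,e_j).
$$
A change of base point in $\Gamma\backslash G_n$ conjugates $\Gamma$, which adds a linear function to $\f$.

Define the \emph{height} of $v\in\Lambda$ by
$$
h(v)=\min\{|z|\mid(v,z)\in\Gamma\}=c\cdot\operatorname{dist}(\f(v),\Z)\in[0,c/2].
$$
We call a triple $v_1,v_2,v_3\in\Lambda$ \emph{even} if $v_1+v_2+v_3=0$ and $\Omega(v_1,v_2)$ is even.

\begin{lemma}\label{lem:even}
For an even triple one has $h(v_1)+h(v_2)+h(v_3)\leq c$.
\end{lemma}

\begin{proof}
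By \eqref{phase}, $\f(v_1)+\f(v_2)+\f(v_3)=0$. So the numbers $h(v_i)/c$ are the pairwise distances between the points $0$, $\f(v_1)$, $-\f(v_3)$ of a circle of length $1$.
\end{proof}

\section{Sub-Riemannian balls and admissible lattices}\label{sec:balls}

\subsection{Profile of the ball}

A curve $(v(t),z(t))$ is horizontal if $\dot z=\frac12\omega(v,\dot v)$, and its length is that of $v(t)$. Let $d$ be the resulting left-invariant distance, and let $B_R$ be the closed ball of radius $R$ around $\Id$. The dilation $(v,z)\mapsto(Rv,R^2z)$ sends $B_1$ to $B_R$.

Define a function $Z$ on $[0,1]$ parametrically by
\begin{equation}\label{Z}
s=\frac{\sin^2p}{p^2},\qquad Z(s)=\frac{2p-\sin2p}{8p^2},\qquad p\in[0,\pi],
\end{equation}
and put $Z(s)=0$ for $s\geq1$. It is well known (see \cite[Sec.~8]{GS} for $n=1$ and \cite{LRV} for all $n$) that
\begin{equation}\label{ball}
B_1=\{|v|\leq1,\ |z|\leq Z(|v|^2)\},\qquad d(\Id,(v,z))<1\iff|z|<Z(|v|^2).
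\end{equation}
Set $c_0=Z(0)=\frac1{4\pi}\approx0.07958$.

\begin{lemma}\label{lem:conc}
The function $Z$ is strictly concave on $[0,1]$. Its maximum is $Z(4/\pi^2)=\frac1{2\pi}$.
\end{lemma}

\begin{proof}
For $0<p<\pi$ we have $\sin p-p\cos p>0$ and
$$
\frac{ds}{dp}=-\frac{2\sin p\,(\sin p-p\cos p)}{p^3},\qquad
\frac{dZ}{dp}=\frac{\cos p\,(\sin p-p\cos p)}{2p^3}.
$$
Hence $Z'(s)=-\frac14\cot p$. This decreases in $s$ and vanishes at $p=\pi/2$.
\end{proof}

For $c\in[0,1/\pi]$ let $\sigma(c)$ be the solution $s\in[4/\pi^2,1]$ of the equation $2Z(s)=c$. By Lemma~\ref{lem:conc}, the function $\sigma$ is decreasing and concave, and $\sigma(0)=1$.

The proofs use the following values of the function \eqref{Z}, rounded to four decimals.
\begin{equation}\label{table}
\begin{array}{c|ccccc}
s&0.06&0.24&0.31&0.315&0.48\\
Z(s)&0.1201&0.1521&0.1569&0.1571&0.1578\\ \hline
s&0.52&0.61&0.96&0.98&0.981\\
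Z(s)&0.1560&0.1490&0.0568&0.0405&0.0395
\end{array}
\end{equation}
In particular,
\begin{equation}\label{sig}
0.98<\sigma(c_0)<0.981,\qquad\sigma(0.11)>0.96,\qquad0.52<\sigma(0.3)<0.61.
\end{equation}

\subsection{Admissible lattices}

Because of the dilations, it is enough to pack balls of radius $\frac12$. We call a lattice $\Gamma$ \emph{admissible} if the open balls of this radius around its points are disjoint, i.e., if $d(\Id,\gamma)\geq1$ for all $\gamma\in\Gamma\setminus\{\Id\}$. By \eqref{ball}, this is equivalent to
\begin{equation}\label{adm}
c\geq c_0\qquad\text{and}\qquad h(v)\geq Z(|v|^2)\quad\text{for all }v\in\Lambda\setminus\{0\}.
\end{equation}
The density of the packing is $V(B_{1/2})/\covol\Gamma$. We denote its supremum over admissible lattices by $\Dl_n$. Our problem is thus to minimize $kc^{n+1}$ under the constraints \eqref{adm}.

The ball has dimples at its poles, so \eqref{adm} does not immediately forbid very short vectors in $\Lambda$. The next lemma rules them out when $c$ is not too large.

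\begin{lemma}\label{lem:short}
Let $\Gamma\subset G_n$ be admissible, and let $v\in\Lambda\setminus\{0\}$.

1) If $c\leq0.34$, then $|v|^2>0.24$.

2) If $c\leq0.3$, then
\begin{equation}\label{chord}
|v|^2\ \geq\ 1-(1-\sigma(c))\,\frac{2h(v)}c\ \geq\ \sigma(c).
\end{equation}
\end{lemma}

\begin{proof}
1) Suppose that $|v|^2\leq0.24$. After multiplying $v$ by a power of $2$ we have $s=|v|^2\in[0.06,0.24]$. The triple $v,v,-2v$ is even, so $2Z(s)+Z(4s)\leq c$. The left-hand side is concave in $s$, and by \eqref{table} it exceeds $0.36$ at both ends of the segment. This is a contradiction.

2) We have $Z(|v|^2)\leq h(v)\leq0.15<Z(0.24)$ and $|v|^2>0.24$. So $|v|^2$ lies to the right of the maximum point of $Z$, and $|v|^2\geq\sigma(2h(v))$. Concavity of $\sigma$ on $[0,c]$ gives \eqref{chord}.
\end{proof}

\section{Densest lattice packings in dimension 3}\label{sec:3}

Let $c_1$ be the root of the equation $2Z(c)=c$. It is unique by concavity, $2Z(c)>c$ for $c<c_1$, and $0.31<c_1<0.315$ by \eqref{table}. For $k\geq2$ set
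$$
a_k(c)=\begin{cases}\frac{\sqrt3}2\,\sigma(c),&k\text{ odd},\\[2pt] \sqrt{\sigma(c)-\frac14},&k\text{ even},\end{cases}
\qquad c_k=\min\{c\geq c_0\mid kc\geq a_k(c)\}.
$$
By \eqref{sig}, $a_k(0.3)<0.6$ and $10c_0<a_k(c_0)<11c_0$. Therefore $c_k<0.3$ for $k\geq2$, and
$$
kc_k=a_k(c_k)\quad\text{for }2\leq k\leq10,\qquad c_k=c_0\quad\text{for }k\geq11.
$$

\begin{theorem}\label{th:3}
1) For every $k\geq1$ the least covolume of an admissible lattice of degree $k$ in $G_1$ equals $kc_k^2$.

2) For $k=1$ the minimizer is unique up to rotation: $\Lambda$ is a square lattice, and $\f=\frac12$ on both sides of the square.

3) The least covolume of an admissible lattice in $G_1$ equals $11/(16\pi^2)$, and it is attained only in degree $11$. Thus $\Dl_1=\frac{\pi^2}{11}V(B_1)$.
\end{theorem}

The formula for $\Dl_1$ in the Introduction follows from the value of $V(B_1)$ quoted in \cite[Sec.~8]{GS}. The optimal densities in the first degrees are approximately as follows.
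$$
\begin{array}{c|cccccc}
k&1&2&3&4&5&6\\
\text{density}&0.523&0.289&0.317&0.333&0.408&0.449\\ \hline
k&7&8&9&10&11&12\\
\text{density}&0.527&0.577&0.654&0.709&0.741&0.679
\end{array}
$$

\begin{remark}
The lattice of Statement 2) is a dilate of $g^{-1}Hg$, where $g=(\frac12,\frac12,0)$. So the open ball around $g$ of radius $1/(2\sqrt{c_1})\approx0.892$ projects injectively to $M$, compared with $\widehat t=\frac12$ at the identity. No other lattice of degree $1$ and covolume $1$, with any base point, allows a larger radius.
\end{remark}

\begin{remark}
The overall optimum is not rigid. Since $11c_0>\sqrt3/2$, every nearly hexagonal lattice $\Lambda$ of covolume $11c_0$ gives a densest lattice packing, with $c=c_0$ and any phase. In these packings each ball touches only two others.
\end{remark}

\subsection{Degrees $k\geq2$. Proof of Statement 1)}

Let $\Gamma$ be admissible, and let $A=kc$ be the covolume of $\Lambda$. We claim that $c\geq c_k$. We may assume that $c\leq0.3$, and it suffices to show that $A\geq a_k(c)$. Write $\sigma=\sigma(c)$. For odd $k$ this inequality follows from \eqref{chord} and Proposition~\ref{prop:plane}.

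Let $k$ be even. Take the basis from Proposition~\ref{prop:plane} and put $v_3=-v_1-v_2$. The numbers
$$
t_1=-\langle v_2,v_3\rangle,\qquad t_2=-\langle v_1,v_3\rangle,\qquad t_3=-\langle v_1,v_2\rangle
$$
are nonnegative. We have $|v_1|^2=t_2+t_3$, and similarly for $v_2,v_3$. Hence
$$
A^2=t_1t_2+t_2t_3+t_3t_1=\frac12\sum t_i|v_i|^2.
$$
Renumber the vectors so that $t_3$ is the smallest, and put $u=t_1+t_2$. Then $A^2\leq u(u/4+t_3)$. The triple is even, because $\Omega(v_1,v_2)=\pm k$. By Lemma~\ref{lem:even}, the numbers $x_i=2h(v_i)/c\in[0,1]$ have sum at most $2$, so $\sum t_ix_i\leq u$. Now \eqref{chord} and the inequality of arithmetic and geometric means give
$$
2A^2\geq\sum t_i\big(1-(1-\sigma)x_i\big)\geq\sigma u+t_3
=\Big(\sigma-\frac14\Big)u+\Big(\frac u4+t_3\Big)\geq2A\sqrt{\sigma-\frac14}.
$$
This proves the claim.

We now construct an admissible lattice with $c=c_k$. Let $\sigma=\sigma(c_k)>\frac12$. Take vectors with $|v_1|^2=|v_2|^2=\sigma$, such that $|v_1+v_2|^2$ equals $\sigma$ for odd $k$ and $1$ for even $k$. They span a lattice of covolume $a_k(c_k)\leq kc_k$. For odd $k$ this lattice is hexagonal, and its only nonzero vectors shorter than $1$ are $\pm v_1,\pm v_2,\pm(v_1+v_2)$. For even $k$ they are $\pm v_1,\pm v_2$, since
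$$
|lv_1+mv_2|^2=\tfrac14(l+m)^2+\big(\sigma-\tfrac14\big)(l-m)^2\geq\tfrac12(l^2+m^2).
$$
Enlarge the lattice by a homothety to covolume $kc_k$, and set $\f(v_1)=\f(v_2)=\frac12$. For odd $k$, formula \eqref{phase} gives also $\f(v_1+v_2)=\frac12$. So all the listed vectors have height $c_k/2$ and squared length at least $\sigma$, and \eqref{adm} holds. \qed

\subsection{Degree $1$. Proof of Statements 1) and 2)}

Let $\Gamma$ be admissible of degree $1$, with $c\leq c_1$. Take the basis from Proposition~\ref{prop:plane}, and put $s_i=|v_i|^2$. By Lemma~\ref{lem:short}, $0.24<s_1\leq s_2$. Since $\covol\Lambda=c$,
$$
s_1(s_2-s_1/4)\leq c^2\leq s_1s_2.
$$
Suppose that $s_2>4/\pi^2$. Then $Z(s_2)\leq c/2<0.1575<Z(0.48)$ implies $s_2>0.48$. Hence $c^2>0.24\cdot0.42>0.315^2$, which is false.

Thus $c\leq s_2\leq4/\pi^2$. Since $Z$ increases on this range,
$$
c\leq2Z(c)\leq2Z(s_2)\leq2h(v_2)\leq c.
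$$
All these inequalities are equalities. It follows that $c=c_1=s_1=s_2$, that $v_1\perp v_2$, and that $h(v_1)=h(v_2)=c/2$.

Conversely, this lattice is admissible. Its nonzero vectors shorter than $1$ are $\pm v_1$, $\pm v_2$ and $\pm v_1\pm v_2$. By \eqref{phase} they all have height $c_1/2$. It remains to note that $Z(c_1)=c_1/2$ and $Z(2c_1)<Z(0.61)<c_1/2$. \qed

\subsection{Comparison of degrees. Proof of Statement 3)}

For $k\geq11$ the least covolume is $kc_0^2$, and $11c_0^2<0.07$. We show that $kc_k^2>0.07$ for $k\leq10$. This is clear for $k=1$. Let $2\leq k\leq10$. If $c_k\leq0.11$, then $\sigma(c_k)>0.96$ and
$$
kc_k^2=\frac{a_k(c_k)^2}k>\min\left\{\frac{0.75\cdot0.96^2}9,\ \frac{0.71}{10}\right\}>0.07.
$$
If $0.11\leq c_k\leq0.3$, we use $kc_k^2=c_ka_k(c_k)\geq\frac{\sqrt3}2c_k\sigma(c_k)$. The function $c\,\sigma(c)$ is log-concave, and by \eqref{sig} it exceeds $0.1$ at $c=0.11$ and at $c=0.3$. So $kc_k^2>0.08$. \qed

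\section{Densest lattice packings in dimension 5}\label{sec:5}

Let $b$ be the root of the equation $\sigma(b)=\sqrt{148}\,b$, and let $\mu=74b^3$. By \eqref{sig}, we have $c_0<b<0.981/\sqrt{148}$, whence
\begin{equation}\label{mu}
\mu<77c_0^3<0.0389.
\end{equation}
Numerically, $b\approx0.08057$ and $\mu\approx76.81\,c_0^3$.

\begin{theorem}\label{th:5}
The least covolume of an admissible lattice in $G_2$ equals $\mu$, so that $\Dl_2=V(B_{1/2})/\mu\approx0.487$. Every minimizer has degree $74$, and its projection $\Lambda$ is similar to $D_4$.
\end{theorem}

\begin{remark}
In contrast with dimension $3$, here $c=b>c_0$. So two balls whose centers differ by a central element do not touch.
\end{remark}

We construct an optimal lattice in Subsection~\ref{ss:constr}. In the next two subsections $\Gamma$ is an admissible lattice with $kc^3\leq\mu$. By \eqref{adm} and \eqref{mu}, it has $k\leq76$ and $c<0.34$; moreover, $c<0.3$ if $k\geq2$. The main difficulty is to exclude the degrees $75$ and $76$, where the obstruction is arithmetic.

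\subsection{Construction}\label{ss:constr}

Let $q=12\qi+2\qj$, so that $|q|^2=148$. Left multiplication by $q/|q|$ is an orthogonal complex structure. So we can identify $\R^4$ isometrically with the quaternions in such a way that $\omega(v,w)=\langle qv,w\rangle/|q|$. Take $c=b$ and $\Lambda=\sqrt{\sigma(b)}\,\cO$, and label the vectors of $\Lambda$ by $x\in\cO$. Then $\Omega(x,y)=\langle qx,y\rangle$. For $x,y\in\cO$ we have $2\langle x,y\rangle\in\Z$ and
$$
\tfrac12\Omega(x,y)-\langle x,y\rangle=\operatorname{Re}\big((-1+6\qi+\qj)\,x\bar y\big)\in\Z,
$$
because $x\bar y\in\cO$ and $-1+6+1$ is even. Thus $\Omega$ is integer, and $\f(x)=\frac12|x|^2$ satisfies \eqref{phase}. The units give vectors of squared length $\sigma(b)$ and height $b/2$. All other nonzero vectors are longer than $1$. So the lattice is admissible. Its degree is $\sigma(b)^2/(2b^2)=74$.

\subsection{Degrees at most $74$}

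Suppose first that $k=1$. Let $v$ be a shortest nonzero vector of $\Lambda$. By Proposition~\ref{prop:KZ}, $|v|^2\leq\sqrt2\,c<0.481$. Since $\Omega$ is unimodular, $\Omega(v,\Lambda)=\Z$. The hyperplanes $\Omega(v,\cdot)=j$, $j\in\Z$, are spaced by $c/|v|$. Hence the lattice $\Lambda'=\{w\in\Lambda\mid\Omega(v,w)=0\}$ of rank $3$ has covolume $c|v|$. It contains $v$, and its orthogonal projection along $v$ is a plane lattice of covolume $c$.

By Proposition~\ref{prop:plane}, this projection has a nonzero vector of squared length at most $2c/\sqrt3<0.393$. Lift this vector, or its opposite, to $w\in\Lambda'$ with $0\leq\langle v,w\rangle\leq\frac12|v|^2$. Then
$$
|w|^2<0.393+\tfrac14|v|^2<0.52,\qquad|v-w|^2<0.393+|v|^2<0.96.
$$
The triple $-v,w,v-w$ is even, and all three squared lengths exceed $0.24$ by Lemma~\ref{lem:short}. Lemma~\ref{lem:even}, condition \eqref{adm}, concavity of $Z$ and \eqref{table} give $c>0.152+0.152+0.056$. This contradicts $c<0.34$.

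Now let $2\leq k\leq74$. By \eqref{chord} and Proposition~\ref{prop:KZ},
\begin{equation}\label{herm}
\sigma(c)^2\leq2kc^2\leq148c^2.
\end{equation}
Hence $c\in[b,0.3]$ and $kc^3\geq\frac12c\,\sigma(c)^2$. The last function is log-concave. It equals $\mu$ at $c=b$, and at $c=0.3$ it exceeds $0.15\cdot0.52^2>\mu$. Therefore $c=b$, and both inequalities in \eqref{herm} are equalities. So $k=74$, $\covol\Gamma=\mu$, and $\Lambda$ is similar to $\cO$.

\subsection{Degrees $75$ and $76$. End of the proof of Theorem \ref{th:5}}

We need a stable version of Proposition~\ref{prop:KZ}. Below $\|\cdot\|$ is the Hilbert--Schmidt norm.

\begin{lemma}\label{lem:stab}
Let $Q$ be a positive definite quadratic form on $\Z^4$ with minimum at least $1$ and $\ln(4\det Q)<0.019$. Then $\Z^4$ can be identified with $\cO$ so that
$$
Q(x)=|x|^2+\langle Ex,x\rangle,\qquad E=E^T,\qquad\tr E<0.02,\qquad\|E\|<0.032.
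$$
\end{lemma}

\begin{proof}
We first join $Q$ to a perfect form by Voronoi's descent. Suppose that a nonzero quadratic form $P$ vanishes on all integer vectors $x$ with $Q(x)=1$. Choose its sign so that $\tr(Q^{-1}P)\leq0$. As $t$ grows from $0$, the concave function $\ln\det(Q+tP)$ decreases, and it tends to $-\infty$ in finite time. A form of minimum at least $1$ has determinant at least $\frac14$. So there is a last time at which the minimum is at least $1$, and at this time some vector with $P(x)\neq0$ acquires the value $1$. The space of available forms $P$ then drops in dimension.

After finitely many steps we reach a perfect form of minimum $1$. Along the whole path the minimum is at least $1$ and $\ln(4\det)<0.019$. By Proposition~\ref{prop:KZ}, the endpoint can be identified with the form $|x|^2$ on $\cO$.

Write a form on the path as $|x|^2+\langle Ex,x\rangle$, and put $\tau=\tr E$. Then $\langle Ex,x\rangle\geq0$ for every unit $x$. The $12$ pairs of opposite units split into three orthonormal bases, and the sum of $\langle Ex,x\rangle$ over each basis is $\tau$. Hence $\tau\geq0$ and
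$$
3\tau^2\geq\sum_{\pm x}\langle Ex,x\rangle^2
=\sum_iE_{ii}^2+8\Big(\frac{\tau^2}{16}+\frac14\sum_{i<j}E_{ij}^2\Big)=\|E\|^2+\frac{\tau^2}2.
$$
So $\|E\|^2\leq\frac52\tau^2$. If $\tau\leq0.02$, then $\|E\|<0.032$ and
$$
0.019>\ln\det(I+E)\geq\tau-\|E\|^2\geq\tau-\tfrac52\tau^2.
$$
This excludes the value $\tau=0.02$. Since $\tau=0$ at the endpoint, $\tau<0.02$ on the whole path.
\end{proof}

Suppose that $k\in\{75,76\}$, and write $\sigma=\sigma(c)$. Since $c_0\leq c\leq b\,(74/k)^{1/3}$, we have $\sqrt{148}\,b\leq\sigma<0.981$. By \eqref{chord}, the form $Q=|v|^2/\sigma$ on $\Lambda$ has minimum at least $1$. Moreover,
$$
\ln(4\det Q)=2\ln\frac{2kc^2}{\sigma^2}\leq\frac23\ln\frac k{74}<0.019.
$$
Identify $\Lambda$ with $\cO$ by Lemma~\ref{lem:stab}. For the rest of the proof, $\langle\cdot,\cdot\rangle$ is the inner product of quaternions.

\medskip
\noindent\textbf{Claim 1.} \emph{The identification can be chosen so that $\Omega(x,y)=\langle qx,y\rangle$, where $q=q_1\qi+q_2\qj+q_3\qk$ and $q_i\in\Z$. Then $k=\frac12|q|^2$.}

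\begin{proof}
The space of skew-symmetric operators on the quaternions is the orthogonal sum of two spaces: the left and the right multiplications by imaginary quaternions. Every orthogonal complex structure lies in one of these two summands. Write $\Omega(x,y)=\langle Sx,y\rangle$ and $(I+E)^{1/2}=I+F$, so that $\|F\|\leq\|E\|$. Then
$$
S=\frac\sigma c\,(I+F)J(I+F)
$$
for some orthogonal complex structure $J$. The conjugation $x\mapsto\bar x$ preserves $\cO$ and exchanges the summands. So we may assume that $J$ is a left multiplication.

Let $Sx=qx+xq'$ with $q,q'$ imaginary. The operator $x\mapsto xq'$ has norm $2|q'|$, and therefore
$$
2|q'|\leq\Big\|S-\frac\sigma cJ\Big\|\leq4\pi\,(2\cdot0.032+0.032^2)<1.
$$
The matrix of $S$ in the basis $1,\qi,\qj,\qk$ is integer, and all the numbers $q_i\pm q_i'$ occur among its entries. Hence $2q_i'\in\Z$. It follows that $q'=0$ and $q_i\in\Z$. The Pfaffian of $S$ is $\pm|q|^2$, and $\covol\cO=\frac12$, which gives $k=\frac12|q|^2$.
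\end{proof}

\noindent\textbf{Claim 2.} \emph{All the numbers $\frac12(\pm q_1\pm q_2\pm q_3)$ are odd integers.}

\begin{proof}
Let $u=\frac12(-1\pm\qi\pm\qj\pm\qk)$. For every unit $x$ we have
$$
x+ux+u^2x=0,\qquad\Omega(x,ux)=\langle q,u\rangle=\tfrac12(\pm q_1\pm q_2\pm q_3).
$$
Suppose that this integer is even. By Lemma~\ref{lem:even} and \eqref{chord}, the squared lengths of the corresponding three vectors of $\Lambda$ add up to at least $1+2\sigma$. Thus
$$
Q(x)+Q(ux)+Q(u^2x)\geq2+\frac1\sigma>3.019.
$$
The mean of the left-hand side over the $24$ units $x$ equals $3+\frac34\tr E<3.015$. This is a contradiction.
\end{proof}

Subtracting the numbers in Claim 2 from one another, we get $q_i=2r_i$ with $r_i\in\Z$. Then $r_1+r_2+r_3$ is odd, and
$$
k=2(r_1^2+r_2^2+r_3^2)\equiv2\pmod4.
$$
This is false for $k=75$ and for $k=76$, which completes the proof of Theorem~\ref{th:5}. \qed

\section{Densest lattice packings in high dimensions}\label{sec:high}

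\begin{theorem}\label{th:high}
1) Let $D$ be a type of degree $k$ such that
\begin{equation}\label{cond}
2k\,n!>(4\pi^2)^n.
\end{equation}
Then the least covolume of an admissible lattice of type $D$ in $G_n$ equals $k/(4\pi)^{n+1}$.

2) Condition \eqref{cond} holds for all types if $n\geq104$. It fails for only finitely many pairs $(n,D)$.

3) For all $n$ one has $\Dl_n\leq\pi^{n+1}V(B_1)\leq\pi^{2n}/n!$. For $n\geq104$,
$$
\Dl_n=\pi^{n+1}V(B_1)=\frac{2\pi^{2n+1}}{(n-1)!}\int_0^1s^{n-1}Z(s)\,ds,
$$
and every optimal lattice has degree $1$.
\end{theorem}

We deduce this theorem from the following result. It is due to Buser and Sarnak \cite{BS} for $k=1$ and to Bauer \cite{Ba} in general. Their averaging argument is reproduced below in our normalization.

\begin{proposition}\label{prop:BS}
Let $D$ be a type of degree $k$, and let $c>0$ satisfy $2k\,n!\,c^n>\pi^n$. Then there is a lattice $\Lambda\subset\R^{2n}$ without nonzero vectors shorter than $1$, on which $\omega/c$ is integer and has type $D$.
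\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:high} modulo Proposition \ref{prop:BS}]
By \eqref{vol} and \eqref{adm}, an admissible lattice has covolume at least $kc_0^{n+1}$. Under condition \eqref{cond}, Proposition~\ref{prop:BS} applies with $c=c_0$. The resulting $\Lambda$, with any phase, satisfies \eqref{adm}. This proves Statement 1).

Since $4\pi^2e<107.4$, Stirling's inequality gives
$$
\frac{2\cdot104!}{(4\pi^2)^{104}}>2\sqrt{208\pi}\left(\frac{104}{107.4}\right)^{104}>51\,e^{-3.4}>1.
$$
The ratio $n!/(4\pi^2)^n$ increases for $n\geq104$. For each smaller $n$ there are finitely many types of bounded degree. This proves Statement 2).

Statement 3) now follows from $V(B_{1/2})=4^{-n-1}V(B_1)$, formula \eqref{ball}, and the bound $Z\leq\frac1{2\pi}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:BS}]
For $0<\eps<\sqrt c$ and a real symmetric $n\times n$ matrix $X$, set
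$$
\Lambda_X=\left\{\sqrt c\,\big(\eps l,\ \eps^{-1}(Dm+Xl)\big)\mid l,m\in\Z^n\right\}.
$$
On this lattice $\omega/c=l\cdot Dm'-l'\cdot Dm$, so it has type $D$. The nonzero vectors with $l=0$ are longer than $1$.

Let $X$ be uniformly distributed on the torus $\Sym_n(\R)/k\Sym_n(\Z)$. For $l\neq0$ the map $X\mapsto Xl$ is a homomorphism of this torus onto $\R^n/D\Z^n$, so $Xl$ is also uniformly distributed. Let $f(x)$ be the volume of $\{y\in\R^n\mid|x|^2+|y|^2<1\}$. The mean number of nonzero vectors of $\Lambda_X$ shorter than $1$ is
$$
\frac1k\Big(\frac\eps{\sqrt c}\Big)^n\sum_{l\neq0}f(\eps\sqrt c\,l).
$$
As $\eps\to0$, this Riemann sum tends to $\pi^n/(k\,n!\,c^n)<2$. The number of such vectors is even, so it is zero for some $\eps$ and $X$.
\end{proof}

\section{Periodic packings versus lattice packings}\label{sec:per}

A packing by balls of radius $\frac12$ is \emph{periodic} if its centers form a union of finitely many distinct cosets $\Gamma g_1,\dots,\Gamma g_m$ of a lattice. Its density is $mV(B_{1/2})/\covol\Gamma$. Let $\Dp_n$ be the supremum of these densities in $G_n$.

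\begin{theorem}\label{th:per}
For $n=1$ and for $n\geq104$ one has $\Dp_n>\Dl_n$. More precisely,
$$
\frac{\Dp_1}{\Dl_1}\geq\frac{11}{2\sqrt3\,\pi}>1.01,\qquad\qquad
\frac{\Dp_n}{\Dl_n}\geq\frac{2\,n!}{(4\pi^2)^n}>1\quad\text{for }n\geq104.
$$
\end{theorem}

\begin{proof}
Let $\Lambda\subset\R^{2n}$ be a lattice without nonzero vectors shorter than $1$, such that $\omega(\Lambda,\Lambda)\subset c\Z$ for some $c>0$. We allow $c<c_0$. By \eqref{ball}, the points of the set $\Lambda\times c_0\Z$ are at distance at least $1$ from each other.

After an arbitrarily small enlargement of $\Lambda$ by a homothety, $c/c_0$ is rational. Choose an integer $N>0$ with $Nc\in2c_0\Z$. Then $N\Lambda\times c_0\Z$ is a lattice in $G_n$, and $\Lambda\times c_0\Z$ is a union of $N^{2n}$ of its cosets. Therefore
$$
\Dp_n\geq\frac{V(B_{1/2})}{c_0\covol\Lambda}.
$$
For $n=1$ take the hexagonal lattice of covolume $\sqrt3/2$ and apply Theorem~\ref{th:3}. For $n\geq104$ take $\Lambda$ from Proposition~\ref{prop:BS} with $k=1$, let $c^n$ decrease to $\pi^n/(2\,n!)$, and apply Theorem~\ref{th:high}.
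\end{proof}

\section{Maximal cut time via coverings by balls}\label{sec:cover}

We return to the lattice $H\subset G_1$ given by \eqref{H}. Its covering radius is $\bar t=\inf\{t\mid HB_t=G_1\}$. By \cite[Sec.~9]{GS}, this is also the supremum of the cut times of the geodesics in $M$ that start at the image of $\Id$.

For $0\leq s\leq t^2$ put $W_t(s)=t^2Z(s/t^2)$. The ball $B_t$ meets the vertical line over a point $v$ with $|v|\leq t$ in the segment $|z|\leq W_t(|v|^2)$. By Lemma~\ref{lem:conc}, $W_t(s)$ is concave in $s$. It increases strictly with $t$, since $Z(s)-sZ'(s)\geq Z(0)>0$.

\begin{theorem}\label{th:cover}
The number $\bar t$ is the unique root $R>\sqrt2$ of the equation
$$
W_R(1)+W_R(2)=\tfrac12.
$$
Numerically, $\bar t\approx1.466$.
\end{theorem}

\begin{proof}
By \eqref{table}, the left-hand side is less than $\frac12$ for $R^2=\frac{25}{12}$ and greater than $\frac12$ for $R^2=4$. So the root exists, and $\frac{25}{12}<R^2<4$.

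Fix $(x,y)\in\R^2$. For $(i,j)\in\Z^2$ set
$$
s_{ij}=(x-i)^2+(y-j)^2,\qquad z_{ij}=\tfrac12(ij+iy-jx).
$$
The set $HB_t$ meets the vertical line over $(x,y)$ in the union of the segments with centers in $z_{ij}+\Z$ and half-length $W_t(s_{ij})$, taken over all $(i,j)$ with $s_{ij}\leq t^2$.

Let $\sqrt2\leq t<R$ and $(x,y)=(0,0)$. Only the values $s_{ij}=0,1,2$ occur. The centers lie in $\Z$ in the first two cases, and in $\Z+\frac12$ in the third. We have $W_t(0)\leq W_t(1)$, because $Z>c_0$ on $[\frac14,\frac12]$. Since $W_t(1)+W_t(2)<\frac12$, the line is not covered. Thus $\bar t\geq R$.

Now let $t=R$ and $W=W_R$. By \eqref{table}, $W(\frac14)>\frac{25}{12}Z(0.06)>\frac14$. Concavity gives $W(\frac32)\geq\frac14$, and then $W\geq\frac14$ on $[\frac14,\frac32]$. It follows that
\begin{equation}\label{pair}
W(s)+W(s')\geq\tfrac12\qquad\text{whenever}\quad\tfrac14\leq s\leq s'\leq s+1,\quad s+s'\leq3.
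\end{equation}
Indeed, the left-hand side is concave, and the inequality holds at the four vertices $(\frac14,\frac14)$, $(\frac14,\frac54)$, $(1,2)$, $(\frac32,\frac32)$ of this region.

The isometries $(x,y,z)\mapsto(-x,y,-z)$ and $(x,y,z)\mapsto(x,-y,-z)$ preserve $H$. Using them and translations by $H$, we may assume that $x,y\in[0,\frac12]$. Consider the centers
$$
z_{01}=-\tfrac x2\ \leq\ z_{10}=\tfrac y2\ \leq\ z_{11}=\tfrac{1+y-x}2\ \leq\ z_{01}+1.
$$
The gaps between consecutive centers are $\frac{x+y}2$, $\frac{1-x}2$, $\frac{1-y}2$, and each is at most $\frac12$. Further, $s_{01},s_{10}\in[\frac14,\frac54]$, and
$$
s_{11}-s_{10}=1-2y\in[0,1],\qquad s_{11}+s_{10}=2(1-x)^2+y^2+(1-y)^2\leq3.
$$
The same bounds hold with $s_{01}$ in place of $s_{10}$. So \eqref{pair} applies to any two of the numbers $s_{01},s_{10},s_{11}$. Hence consecutive segments meet, and the whole line is covered. Thus $\bar t\leq R$.
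\end{proof}

\section{Conclusion}\label{sec:concl}

In a Heisenberg lattice, every symplectic area spanned by two projected vectors is an integer multiple of the central period. This constraint governs the packing problem. In dimension $3$ it leads to the degree $11$. In dimension $5$ it combines with a parity condition on the roots of $D_4$ and leads to the degree $74$. For $n\geq104$ it alone determines the optimal density, and it keeps lattices far behind periodic packings as $n$ grows.

We have not determined $\Dl_n$ for $3\leq n\leq103$, and we do not know whether $\Dp_2>\Dl_2$. The sub-Riemannian Kepler problem, to find $\Dp_1$, also remains open. Theorem~\ref{th:per} shows that $\Dp_1>0.748$ and that no lattice solves it.

\begin{thebibliography}{99}

\bibitem{Ba} T. Bauer, Seshadri constants and periods of polarized abelian varieties, \emph{Math. Ann.} 312 (1998), 607--623.

\bibitem{BS} P. Buser, P. Sarnak, On the period matrix of a Riemann surface of large genus, \emph{Invent. Math.} 117 (1994), 27--56.

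\bibitem{GS} A. Glutsyuk, Yu. Sachkov, Sub-Riemannian geodesics on the Heisenberg 3D nil-manifold, arXiv:2406.16065.

\bibitem{GW} C. Gordon, E. Wilson, The spectrum of the Laplacian on Riemannian Heisenberg manifolds, \emph{Michigan Math. J.} 33 (1986), 253--271.

\bibitem{Ha} T. Hales, A proof of the Kepler conjecture, \emph{Ann. of Math.} 162 (2005), 1065--1185.

\bibitem{KZ} A. Korkine, G. Zolotareff, Sur les formes quadratiques positives, \emph{Math. Ann.} 11 (1877), 242--292.

\bibitem{LRV} G. P. Leonardi, S. Rigot, D. Vittone, Isodiametric sets in the Heisenberg group, \emph{Rev. Mat. Iberoam.} 28 (2012), 999--1024.

\bibitem{Ma} J. Martinet, \emph{Perfect Lattices in Euclidean Spaces}, Springer, 2003.

\bibitem{Mo} M. Moskowitz, An extension of Minkowski's theorem to simply connected 2-step nilpotent groups, \emph{Port. Math.} 67 (2010), 541--546.

\bibitem{Sz} J. Szirmai, The densest geodesic ball packing by a type of Nil lattices, \emph{Beitr\"age Algebra Geom.} 48 (2007), 383--397.

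\bibitem{T1} K. Tashiro, Collapsed limits of compact Heisenberg manifolds with sub-Riemannian metrics, arXiv:2010.06806.

\bibitem{T2} K. Tashiro, Systolic inequalities for compact quotients of Carnot groups with Popp's volume, arXiv:2201.00128.

\bibitem{W} M. Wackenhuth, Linear programming bounds in homogeneous spaces, I: Optimal packing density, arXiv:2505.23572.

\end{thebibliography}

\end{document}
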